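# Level Curvatures in the Gaussian Crossovers Driven by Time-reversal Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level curvatures are studied for Gaussian random matrices depending on two parameters, one even and one odd under time reversal, at any fixed nonzero value of the rescaled symmetry-breaking field. For levels near the band center and in the limit of large matrices, the joint distribution of both velocities and of the curvature along an arbitrary direction is derived rigorously, in the orthogonal-unitary and in the symplectic-unitary crossover. The limiting curvature density has a $k^{-4}$ tail in every direction. In the symplectic case it is a linear combination of two Zakrzewski-Delande laws. Taken along the field, it coincides with the unitary law at a finite field and then overshoots it.

---

The energy levels of a quantum chaotic system move erratically when a parameter is varied. If the parameter is a magnetic flux, the first two derivatives of a level give its current and its susceptibility. Within a pure Wigner-Dyson class both distributions are known. The velocity is Gaussian, and the rescaled curvature has the density

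$$
P_1(k)=\frac{1}{2(1+k^2)^{3/2}},\qquad P_2(k)=\frac{2}{\pi(1+k^2)^2},\qquad P_4(k)=\frac{8}{3\pi(1+k^2)^3}
\tag{1}
$$

in the orthogonal, unitary and symplectic class. These laws were conjectured by Zakrzewski and Delande [1] and derived by von Oppen [2] and by Fyodorov and Sommers [3]. The law $P_1$ also describes the response of an orthogonal system to an infinitesimal flux [4]. That derivation relies on the vanishing of the velocity at zero flux.

Much less is known between the classes, in the ensembles of Pandey and Mehta [5]. Taniguchi, Hashimoto, Simons and Altshuler [6] let the levels depend on two parameters, only one of which breaks time reversal. They found both velocity distributions in the orthogonal-unitary crossover. Their non-Gaussian form was later traced to fluctuations of the phase rigidity of the eigenvector [7,8].

For the curvature at nonzero field we know only of the $2\times2$ solution of Kamenev and Braun [9] and of numerical work. Kunstman, Życzkowski and Zakrzewski [10] fitted the curvatures at fixed symmetry breaking by Eq. (1) with a continuously varying exponent. They also record the view that the tails are exponential, rather than algebraic, along the symmetry-breaking parameter. A recent review [11] lists transitions between ensembles and multiparameter motion as two open areas of level dynamics.

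In this Letter we ask how the energy surfaces of Ref. [6] bend, and how their bending is tied to their slope. We obtain the joint distribution of the phase rigidity, the two velocities, and the curvature in any direction of the parameter plane, for both crossovers. Along the field, the perturbation is the same matrix that has already broken the symmetry, so it is correlated with the levels and the eigenvectors. This correlation is treated exactly.

Let $\Theta\psi=C\bar\psi$ be time reversal on $\mathbb C^N$. Here $C=1$ in the orthogonal case, and $C=1\otimes i\sigma_y$, with $N$ even, in the symplectic case. Write $\tilde L=CL^{\mathsf T}C^{\mathsf T}$, and call a Hermitian matrix even or odd if $\tilde L=\pm L$. We consider

$$
H(X_o,X_u)=H_0+X_oH_s+X_uH_a ,
\tag{2}
$$

where $H_0,H_s$ are even, $H_a$ is odd, and the three are independent with densities proportional to $\exp(-\mathrm{Tr}\,L^2/4)$. The mean spacing at the band center, with Kramers partners counted separately, is $\Delta=\pi/\sqrt N$. We put $\varepsilon_j=E_j/\Delta$ and $x_{o,u}=X_{o,u}/\Delta$, and work at the point

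$$
X_o=0,\qquad X_u=X=\bar x\Delta,\qquad \gamma\equiv2\pi^2\bar x^2=2NX^2,
\tag{3}
$$

with $\bar x>0$ fixed. In the orthogonal case $x_u$ and $\bar x$ are those of Ref. [6], whose $x_o$ is $\sqrt2$ times ours.

To a level with normalized eigenvector $\psi$ we attach

$$
\rho=|\psi^{\mathsf T}C\psi|^2,\qquad
v_{o,u}=\frac{\partial\varepsilon_j}{\partial x_{o,u}},\qquad
k=\frac1{2\pi}\Big(\sin\theta\,\frac{\partial}{\partial x_o}+\cos\theta\,\frac{\partial}{\partial x_u}\Big)^2\varepsilon_j .
\tag{4}
$$

We also write $r=\sqrt\rho$ and $t=1/(1-\rho)$. In the symplectic case $\rho=0$ and $t=1$ identically. The quantity to be found is the limit as $N\to\infty$ of

$$
\langle F\rangle_N=\frac{\mathbb E\sum_{|E_j|\le\delta}F(\rho,v_o,v_u,k)}{\mathbb E\sum_{|E_j|\le\delta}1},
\qquad \delta\to0,\quad \delta/\Delta\to\infty,
\tag{5}
$$

for bounded continuous $F$. We prove that the limit exists and is given by Eqs. (28)–(31).

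The answer involves the function $A$ of Ref. [6] and two related moments,

$$
A=\int_0^1e^{-\gamma(1-\lambda^2)}d\lambda,\qquad
u_j=\frac{\int_0^1(1-\lambda^2)^je^{\gamma\lambda^2}\,d\varpi(\lambda)}{\int_0^1e^{\gamma\lambda^2}\,d\varpi(\lambda)}\quad(j=1,2).
\tag{6}
$$

Here $d\varpi=\lambda^2d\lambda$ in the orthogonal case (O), and $d\varpi=d\lambda$ in the symplectic case (S). Integration by parts gives

$$
\text{O:}\ \ u_1=\frac3{2\gamma}-\frac A{1-A};\qquad
\text{S:}\ \ u_1=1-\frac{1-A}{2\gamma A},\quad 2\gamma u_2=(3+2\gamma)u_1-2 .
\tag{7}
$$

The proof has four steps. We (i) express the curvature through a $4\times4$ block of a resolvent, (ii) compute three of its conditional moments, (iii) show that the block acquires an extra symmetry as $N\to\infty$, and (iv) deduce from this symmetry that the three moments determine the whole distribution.

**(i)** As in the pure ensembles [2,3], we begin by splitting off the level. The decomposition $H=E\psi\psi^\dagger+H^\perp$ has Jacobian proportional to $\det(E-H^\perp)^2$. The numerator of Eq. (5) is therefore an integral over $E$, a uniformly distributed $\psi$, and a Hermitian $H^\perp$ on $\psi^\perp$. Its weight is this Jacobian times $\exp(-\mathrm{Tr}H_+^2/4-\mathrm{Tr}H_-^2/4X^2)$, where $H_\pm=(H\pm\tilde H)/2$. Note that $H_a=H_-/X$, while $H_s$ is independent of $H$.

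Everything is invariant under the unitary matrices commuting with $\Theta$. In case O these bring $\psi$, up to a phase, to $(a,ib,0,\dots,0)$ with $a^2-b^2=r$ and $2ab=t^{-1/2}$. The uniform measure becomes $(1-\rho)^{(N-3)/2}d\rho=t^{-(N+1)/2}dt$, and we put $\phi=(b,-ia,0,\dots,0)$. In case S we may take $\psi$ and $\phi$ to be the first two basis vectors. In both cases $\phi\perp\psi$, $(\Theta\phi)^\dagger\psi=t^{-1/2}$, and

$$
H=\begin{pmatrix}E+d\,\phi\phi^\dagger&\phi f^\dagger\\ f\phi^\dagger&H'\end{pmatrix},
\qquad d\in\mathbb R,\quad f\in\mathbb C^n,\quad n=N-2 .
\tag{8}
$$

The Gaussian weight factorizes over $d$, $f$ and $H'$. The block $H'=H_0'+XH_a'$ belongs to the same ensemble as $H$, with size $n$.

From the upper corner we read off

$$
v_u=\psi^\dagger H_a\psi=-\frac d{2Xt},\qquad \phi^\dagger H_a\psi=-r\sqrt t\,v_u .
$$

We use $y=v_u/\sqrt{2\gamma}$ as the integration variable in place of $d$. The odd part of the corner has weight $e^{-\gamma ty^2}$. The even part has a weight that is at most one and tends to one at fixed $t,y$. The corner of $H_s$ gives

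$$
v_o=g_0+rg_1,\qquad \phi^\dagger H_s\psi=g\equiv t^{-1/2}g_1+ig_2 .
$$

The $g_j$ are independent standard Gaussians, except that $g_1=g_2=0$ in case S.

In case O the real and imaginary parts of the entries of $f$ have variances $X^2/(a^2+X^2b^2)$ and $X^2/(b^2+X^2a^2)$. The normalization integral of $f$ is thus proportional to $t^{n/2}[1+4X^2t/(1-X^2)^2]^{-n/2}$. In case S the entries are circular Gaussians of variance $4X^2/(1+X^2)$.

Let $T$ be an $n\times4$ matrix commuting with $\Theta$, with density proportional to $\exp(-\mathrm{Tr}\,T^\dagger T/2)$. We identify its last two columns with the lower left block of $H_s$, and use the first two to write $f=2X\sqrt t\,T\sigma_N$. Here $|\sigma_N|\le1$, and $\sigma_N$ tends to $\sigma=(ia,b,0,0)$ in case O and to $\sigma=(1,0,0,0)$ in case S.

The lower left block of $H_-$ is $[f\phi^\dagger-\Theta f(\Theta\phi)^\dagger]/2$. Hence, for $V=\sin\theta\,H_s+\cos\theta\,H_a$, the last $n$ components of $V\psi$ are $T\omega_N$, where

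$$
\omega_N=-\cos\theta\,\Theta\sigma_N+\sin\theta\times
\begin{cases}(0,0,a,ib)&\text{O},\\(0,0,1,0)&\text{S}.\end{cases}
\tag{9}
$$

Put $G=(E-H')^{-1}$ and $K=N^{-1/2}T^\dagger GT$. The Schur formula gives

$$
\det(E-H^\perp)=4X^2\sqrt N\,t\,(y-\sigma_N^\dagger K\sigma_N)\det(E-H').
$$

Collecting powers of $t$, we find that the weight relative to the Gaussian laws of $H'$, $T$ and the $g_j$ is proportional to

$$
\big[t^{3/2}e^{-\gamma t(1+y^2)}+o(1)\big]\,\det(E-H')^2\,(\sigma_N^\dagger K\sigma_N-y)^2\,dE\,dt\,dy ,
\tag{10}
$$

with no $t$ integration in case S. The square bracket is $O(t^{-2}e^{-\gamma y^2})$, uniformly for large $N$.

Second-order perturbation theory gives $k=N^{-1/2}(V\psi)^\dagger(E-H^\perp)^{-1}V\psi$, with $V\psi$ projected on $\psi^\perp$. By the Schur formula again,

$$
k=\omega_N^\dagger K\omega_N-
\frac{\big|\sigma_N^\dagger K\omega_N-ry\cos\theta+g\sin\theta/\sqrt{2\gamma t}\,\big|^2}{\sigma_N^\dagger K\sigma_N-y}.
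\tag{11}
$$

To simplify this expression, define

$$
\ell=\sqrt{1-\rho\cos^2\theta},\qquad
\kappa=\frac{\cos\theta}{t\ell},\qquad
\tau=\frac{\sin^2\theta}{t\ell^2},\qquad
c=-\frac{(t^{-1/2}g_1+ig_2)\sin\theta}{\ell\sqrt{2\gamma t}},
\tag{12}
$$

so that $\rho+\kappa^2+\tau=1$. The limit of $\omega_N$ is $r\cos\theta\,\sigma+\ell\chi$, where $\chi$ is a unit vector orthogonal to $\sigma$. For the $4\times2$ isometry $J=(\sigma,\chi)$ one finds

$$
R\equiv J^{\mathsf T}CJ=\begin{pmatrix}-r&-\kappa\\-\kappa&r\end{pmatrix}\ \ \text{(O)},\qquad
R=\begin{pmatrix}0&\kappa\\-\kappa&0\end{pmatrix}\ \ \text{(S)}.
\tag{13}
$$

With $\hat K=J^\dagger KJ$ and the limiting vectors inserted, Eq. (11) becomes

$$
k=(1-\ell^2)y+2r\ell\cos\theta\,\mathrm{Re}\,c+\ell^2Z,\qquad
Z=\hat K_{22}-\frac{(\hat K_{21}-\bar c)(\hat K_{12}-c)}{\hat K_{11}-y}.
\tag{14}
$$

It remains to find the law of $Z$ under the weight $\det(E-H')^2(\hat K_{11}-y)^2$, at fixed $t,y,c$.

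**(ii)** Write $[\,\cdot\,]$ for the large-$N$ limit of the normalized average with weight $\det(E-H')^2$. Products of two minors of $K$ are generated by $\det(1+B_1K)\det(1+B_2K)$, and

$$
\det(E-H')\det(1+BK)=\det(E-H'+N^{-1/2}TBT^\dagger).
$$

We need only the average of two such determinants, for which we use the fermionic duality of Ref. [12]. In this step $T$ may have any fixed even number $m$ of columns.

Rotate the range of $T$ onto the first $m$ coordinates. The perturbation becomes $\sqrt NB'$, with $B'=(T^\dagger T/N)^{1/2}B(T^\dagger T/N)^{1/2}$. The normalized average over $H'$ is a polynomial of bounded degree in $B_1',B_2'$, and we shall see that its coefficients converge. Since $T^\dagger T/N\to1$ in every $L^p$, we may replace $B'$ by $B$.

Represent the two determinants by Grassmann vectors $\eta_1,\eta_2$, and use

$$
\mathbb E\,e^{\mathrm{Tr}H'L}=\exp\tfrac12\big[(1+X^2)\mathrm{Tr}L^2+(1-X^2)\mathrm{Tr}L\tilde L\big].
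$$

The quartic terms are decoupled by a Hermitian $2\times2$ matrix $Q$ and a complex $2\times2$ matrix $\Gamma$. The latter is antisymmetric in case O and symmetric in case S. After rescaling, the action is $\sum_\alpha\bar\eta_\alpha B_\alpha\eta_\alpha$, up to a factor tending to one, plus

$$
\sum_{\alpha\beta}\Big[(\epsilon+iQ)_{\alpha\beta}\,\bar\eta_\alpha\eta_\beta
+\tfrac i2\Gamma_{\alpha\beta}\,\bar\eta_\alpha C\bar\eta_\beta
+\tfrac i2\bar\Gamma_{\alpha\beta}\,\eta_\alpha C\eta_\beta\Big],
\qquad \epsilon=\frac{E}{\sqrt{n(1+X^2)}}.
\tag{15}
$$

Up to a constant depending only on $N$, the average of the two determinants is

$$
\int dq\;\exp\Big(-\frac n4\mathrm{Tr}\,q^2-\frac{nX^2}{1-X^2}\mathrm{Tr}\,\Gamma\Gamma^\dagger\Big)\det(\epsilon+iq)^{(n-m)/2}\,\Pi,
\qquad q=\begin{pmatrix}Q&\Gamma\\\Gamma^\dagger&Q^{\mathsf T}\end{pmatrix}.
\tag{16}
$$

The polynomial $\Pi$ is the Grassmann integral over the first $m$ sites. In case O, $q$ is a self-dual quaternion $2\times2$ matrix, and the square root of the determinant means $\det(\epsilon+iQ)+|\Gamma_{12}|^2$. In case S, a fixed change of basis makes $q$ a real symmetric $4\times4$ matrix.

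The integral (16) has fixed dimension, and Laplace's method applies. The modulus of the integrand concentrates within $O(n^{-1/2})$ of the set $q^2=1$, and its exponential order is the same on all components of that set. The component $\mathrm{Tr}\,q=0$ has dimension four and the others at most three, so it dominates by a factor of at least $\sqrt n$. Near it the phase of the determinant factor tends to zero, because $\epsilon=o(n^{-1/2})$ and the term linear in $\epsilon$ is proportional to $\mathrm{Tr}\,q^{-1}=O(n^{-1/2})$. Thus all coefficients converge, and $\mathbb E\det(E-H')^2/\mathbb E\det H'^2\to1$, uniformly for $|E|\le\delta$.

On the dominant component $Q^2=\lambda^2$ and $\Gamma\Gamma^\dagger=1-\lambda^2$, and the remaining weight is $e^{-\gamma(1-\lambda^2)}$. In case O the component is $S^4$, and $\lambda$ is the length of three of its five coordinates. In case S it is $(S^2\times S^2)/\pm$, and $\lambda$ is the modulus of one coordinate of one sphere. The invariant measure therefore reduces to $d\varpi(\lambda)$ of Eq. (6).

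At fixed $q=q^{-1}$ we apply Wick's theorem, with contractions

$$
\langle\bar\eta_{\alpha j}\eta_{\beta l}\rangle=-iQ_{\beta\alpha}\delta_{jl},\qquad
\langle\eta_{\alpha j}\eta_{\beta l}\rangle=-i\Gamma_{\alpha\beta}C_{jl},\qquad
\langle\bar\eta_{\alpha j}\bar\eta_{\beta l}\rangle=-i\bar\Gamma_{\alpha\beta}C_{jl}.
\tag{17}
$$

Averages odd in $K$ vanish by $q\to-q$. The symmetry $(Q,\Gamma)\to(UQU^\dagger,U\Gamma U^{\mathsf T})$, $U\in U(2)$, gives $Q_{11}^2$ the mean $(1-u_1)/3$, and $|Q_{12}|^2$ twice that. It gives $|\Gamma_{12}|^2$ the mean $u'$, where $u'=u_1$ in case O and $u'=u_1/3$ in case S. Consequently

$$
\begin{aligned}
{}[\hat K_{jl}\hat K_{j'l'}]&=\tfrac13(1-u_1)(\delta_{jl}\delta_{j'l'}+2\delta_{jl'}\delta_{lj'})+u'\bar R_{jj'}R_{ll'},\\
[\det\hat K]&=-\tfrac13(1-u_1)+(u_1-u')\kappa^2,\\
[(\det\hat K)^2]&=1-2u_1\tau+u_2\tau^2 .
\end{aligned}
\tag{18}
$$

For the last line in case O, diagonalize $R$, whose eigenvalues are $\pm\sqrt{1-\tau}$. The two channels then decouple, and each contributes $1-(1-\lambda^2)\tau$. In case S, Wick's theorem gives the determinant of $q$ with $\Gamma$ replaced by $\kappa\Gamma$. That matrix is traceless and its square is $1-(1-\lambda^2)\tau$, so the result is the same.

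Now let $M_j=[(\hat K_{11}-y)^2Z^j]$. Since

$$
(\hat K_{11}-y)Z=\det\hat K-y\hat K_{22}+\bar c\hat K_{12}+c\hat K_{21}-|c|^2,
$$

Eqs. (13) and (18) give, in both cases,

$$
\begin{aligned}
M_0&=1+y^2-u_1/t,\\
M_1&=y|c|^2-u_1\kappa\,(\kappa y-2r\,\mathrm{Re}\,c),\\
M_2&=(1+|c|^2)^2+y^2+u_2\tau^2-u_1\big[\tau(2+y^2+2|c|^2)+(\kappa y-2r\,\mathrm{Re}\,c)^2\big].
\end{aligned}
\tag{19}
$$

**(iii)** We next pass from $K$ to a scattering matrix. Put $\mathcal G=(E-H'-iN^{-1/2}TT^\dagger)^{-1}$, so that $\mathcal GT=GT(1-iK)^{-1}$, and define

$$
S=\frac{1+iK}{1-iK}=1+\frac{2i}{\sqrt N}T^\dagger\mathcal GT,\qquad
W=|\det\mathcal G|^{-2}=\det(E-H')^2\det(1+K^2).
\tag{20}
$$

Write

$$
\{\,\cdot\,\}=\frac{\int_{-\delta}^{\delta}\mathbb E[W\,\cdot\,]\,dE}{\int_{-\delta}^{\delta}\mathbb E\det(E-H')^2\,dE},
$$

and define a measure on $U(4)$ by $\int\Phi\,d\mu_N=\{\Phi(S)\}$. Its mass is bounded, by step (ii) with $B_{1,2}=\pm i$. We claim that every weak limit point $\mu$ of $\mu_N$ is invariant under

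$$
S\to US\tilde U,\qquad U\in U(4).
\tag{21}
$$

This is the invariance of Dyson's circular ensembles, familiar for scattering matrices of pure symmetry [13]. Here it must be proved at nonzero field and in the presence of the weight $W$.

We use three estimates, in which the norms are Hilbert-Schmidt norms:

$$
\|\mathcal GT\|^2=\|\mathcal G^\dagger T\|^2=\sqrt N\,\mathrm{Im\,Tr}\,\mathcal G,\qquad
\{|\mathrm{Tr}\,\mathcal G|^2\}=O(N),\qquad
\{\|T^\dagger T/N-1\|\}\to0 .
\tag{22}
$$

The first is the resolvent identity. For the second, adjoin an independent column $T_5$. Then $N^{-1/2}T_5^\dagger\mathcal GT_5/\det\mathcal G$ is a difference of two determinants of the kind treated in step (ii), with $m=6$. Its normalized mean square is therefore bounded, and Jensen's inequality in $T_5$ gives the estimate. For the third, $W$ is a nonnegative polynomial of degree at most 16 in $T$. Its $L^2$ norm in $T$ is thus at most a constant times its mean [14], and the Cauchy-Schwarz inequality applies.

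For an even Hermitian $4\times4$ matrix $B$, consider the following variant of the Toda flow [15], with $H_a'$ held fixed:

$$
\dot H_0'=\frac{TBT^\dagger-\mathrm{Tr}B}{\sqrt N},\qquad
\dot T=-\frac{H_0'TB}{2\sqrt N},\qquad
\dot E=-\frac{\mathrm{Tr}B}{\sqrt N}.
\tag{23}
$$

The derivative of $-\mathrm{Tr}H_0'^2/4-\mathrm{Tr}\,T^\dagger T/2$ along this vector field is $\mathrm{Tr}B\,\mathrm{Tr}H_0'/2\sqrt N$. The divergence of the field is exactly the opposite, so the Gaussian measure times $dE$ is preserved. For smooth $\Phi$, the normalized integral of the derivative of $W\Phi(S)$ hence reduces to boundary terms at $E=\pm\delta$. By step (ii) these are $O(\Delta/\delta)$ and tend to zero.

Along the flow, $\ln\det(E-H')^2$ has derivative $-2\,\mathrm{Tr}BK$, and

$$
\dot K=B+KBK+\Xi+\Xi^\dagger,\qquad
\Xi=\frac B2\Big[\frac{T^\dagger T}N-1+\frac1NT^\dagger(XH_a'-E)GT\Big].
\tag{24}
$$

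Without the terms in $\Xi$, this gives $\dot W=0$ and $\dot S=i(BS+SB)$.

The contribution of $\Xi$ is a finite sum of entries of $\Xi(1\mp iK)^{-1}$, or their conjugates, multiplied by smooth functions $\Psi(S)$. The parts containing $T^\dagger T/N-1$ and $E$ vanish in the limit, by Eq. (22) and $\|T^\dagger\mathcal GT\|=O(\sqrt N)$. What remains has the form $(X/N)\{\Psi(S)(T^\dagger H_a'\mathcal GT)_{jl}\}$, or the same with $\mathcal G^\dagger$.

We integrate this term by parts in the Gaussian matrix $H_a'$, using

$$
\mathbb E[H_a'\,\mathrm{Tr}H_a'L]=L-\tilde L,\qquad \mathbb E[H_a'LH_a']=\mathrm{Tr}L\mp\tilde L,
$$

with the upper sign in case O. The derivative acts on $\mathcal G$, $W$ or $S$, and brings a further factor $X$. Since $\|T^\dagger\tilde{\mathcal G}\|=\|\mathcal GT\|$, each resulting term is bounded by a constant times

$$
\frac{X^2}N\Big\{\sqrt N\,|\mathrm{Tr}\,\mathcal G|+\|\mathcal GT\|^2\Big\}=O(X^2).
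\tag{25}
$$

Both integrations by parts are legitimate. The functions $W\Phi(S)$ and $W\Psi(S)\mathcal GT$ extend continuously by zero to the set $W=0$. Their gradients are polynomially bounded, by the first relation in Eq. (22) and because $W\|\mathcal G\|^2$ is a polynomial.

It follows that $\mu$ is invariant under $S\to e^{iB}Se^{iB}$ for even $B$. Invariance under $S\to e^{iB}Se^{-iB}$ for odd $B$ holds at every $N$, by the invariance of the law of $T$. Together these generate Eq. (21).

**(iv)** Equation (21) includes $S\to e^{i\varphi}S$. A polynomial in the entries of $S$ that is nonzero at $S=0$ is therefore nonzero $\mu$-almost everywhere. In particular, $K=i(1-S)(1+S)^{-1}$ is finite and $\hat K_{11}\ne y$ almost everywhere.

The original weight $\det(E-H')^2$ corresponds to $d\nu=|\det\frac12(1+S)|^2d\mu$. Every minor of $K$ becomes a polynomial in $S$ when multiplied by $\det(1+S)$. Weak convergence thus shows that $\nu$ has the moments (18) and (19).

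We now use analyticity in $S$, an idea which also underlies the Poisson kernel of Ref. [16] and the Cauchy law of Ref. [17]. If $S$ is a strict contraction, then $\mathrm{Im}\,K>0$ and hence $\mathrm{Im}\,Z>0$. At $S=0$ the value of $Z$ is

$$
z_0=(h-1)y+ih,\qquad h=1+\frac{|c|^2}{1+y^2}.
\tag{26}
$$

Introduce the polynomials

$$
D_z(S)=\det\tfrac12(1+S)\,\det(\hat K-Y_z)=\det\tfrac12(1+S)\,(\hat K_{11}-y)(Z-z),
\qquad Y_z=\begin{pmatrix}y&c\\\bar c&z\end{pmatrix},
$$

and the ratio $s=D_{z_0}/D_{\bar z_0}=(Z-z_0)/(Z-\bar z_0)$. By continuity, $|D_{z_0}|\le|D_{\bar z_0}|$ on all contractions. On $U(4)$ we have $\overline{D_z}=D_{\bar z}/\det S$. The key identity is

$$
\int(\hat K_{11}-y)^2|Z-z_0|^2s^j\,d\nu=\int\frac{D_{z_0}^2\,s^{j-1}}{\det S}\,d\mu=0,\qquad j\ge2 .
\tag{27}
$$

To prove it, note that $\det(i-Y_{z_0})=0$. Choose a unit vector $\mathbf x$ with $\mathbf x^\dagger Y_{z_0}=i\mathbf x^\dagger$, and put $\mathbf e=J\mathbf x$. For $|\xi|\le1$ let

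$$
U_\xi=1+(\xi-1)\mathbf e\mathbf e^\dagger,\qquad S_\xi=U_\xi S\tilde U_\xi .
$$

Then $S_\xi$ is a contraction, polynomial in $\xi$, and $\det S_\xi=\xi^2\det S$.

Any strict contraction with $\mathbf e^\dagger S=0$ has $\mathbf e^\dagger K=i\mathbf e^\dagger$, and hence $\mathbf x^\dagger(\hat K-Y_{z_0})=0$. By continuity, $D_{z_0}(S_0)=0$. On the other hand, $D_{\bar z_0}(S_0)$ is a polynomial in $S$ that is nonzero at $S=0$, and so is nonzero almost everywhere.

For almost every $S$, therefore, $s(S_\xi)$ is a rational function of $\xi$ that is bounded in the closed disc and vanishes at $\xi=0$. The second integrand in Eq. (27), evaluated at $S_\xi$, is then holomorphic in the disc and $O(\xi^{j-1})$ at the origin. Its mean over $|\xi|=1$ is zero, and the invariance (21) gives Eq. (27).

Write $Z=\mathrm{Re}\,z_0+h\zeta$, so that $s=(\zeta-i)/(\zeta+i)$. Equation (27) says that, under the weight $(\hat K_{11}-y)^2(1+\zeta^2)d\nu$, the law of $s$ on the circle has no Fourier coefficients beyond the first. The first is

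$$
-\Lambda\equiv h^{-2}(M_2-2z_0M_1+z_0^2M_0),
$$

and the zeroth is $2M_0-\mathrm{Re}\,\Lambda$. The uniform measure on the circle is $d\zeta/\pi(1+\zeta^2)$. This fixes the density $p(\zeta)$ under the weight $(\hat K_{11}-y)^2d\nu$, and it is the same for every limit point $\mu$.

It remains to take the limit in Eq. (10). At fixed $t,y,g_j$, the function integrated against $\mu_N$ is $O(1+y^2)$. Outside a $\mu$-null set it is jointly continuous in $S,\sigma_N,\omega_N$, so its integral converges. The bound following Eq. (10) then permits dominated convergence in $t,y,g_j$.

We have proved our main result. *For every $\bar x>0$ and every direction $\theta$, the average (5) converges. In the limit $\rho=1-1/t$, $v_o=g_0+rg_1$, $v_u=\sqrt{2\gamma}\,y$, and*

$$
k=(1-\ell^2)y+2r\ell\cos\theta\,\mathrm{Re}\,c+\ell^2\big[(h-1)y+h\zeta\big].
\tag{28}
$$

*The joint law is the standard Gaussian measure of the $g_j$ multiplied by*

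$$
\begin{aligned}
\text{O:}&\quad \gamma(1-A)\sqrt{\gamma/\pi}\;t^{3/2}e^{-\gamma(t-1)-\gamma ty^2}\,p(\zeta)\,dt\,dy\,d\zeta\qquad(t\ge1),\\
\text{S:}&\quad 2\gamma A\sqrt{\gamma/\pi}\;e^{-\gamma y^2}\,p(\zeta)\,dy\,d\zeta\qquad(t=1,\ g_1=g_2=0),
\end{aligned}
\tag{29}
$$

*where, in the notation of Eqs. (6), (12) and (26),*

$$
p(\zeta)=\frac{2(1+y^2-u_1/t)(1+\zeta^2)+(1-3\zeta^2)\,\mathrm{Re}\,\Lambda+4\zeta\,\mathrm{Im}\,\Lambda}{\pi(1+\zeta^2)^3},
\tag{30}
$$

$$
h^2\Lambda=u_1\Big\{\tau\,(2+y^2+2|c|^2+z_0^2)+\big[\kappa(y-z_0)-2r\,\mathrm{Re}\,c\big]^2\Big\}-u_2\tau^2 .
\tag{31}
$$

The constants in Eq. (29) follow from $\int p\,d\zeta=M_0$ and Eq. (7). All statements below refer to this limiting law.

Several known results serve as checks. In case O, integrating over $\zeta$ and then by parts in $t$ gives

$$
f_u(v)=\frac{e^{-v^2/2}}{\sqrt{2\pi}}\Big[1-A+\gamma A\int_1^\infty\!\sqrt t\,e^{(1-t)(\gamma+v^2/2)}dt\Big],
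\tag{32}
$$

which is the velocity distribution found by supersymmetry in Ref. [6]. The variable $t'=\gamma(t-1)$ has density $e^{-t'}[1+(1-A)(t'-1)/\gamma]$, and given $t'$ the velocity $v_o$ is Gaussian with variance $1+\rho$. This reproduces the second distribution of Ref. [6]. As $\bar x\to\infty$, the quantities $\rho,y,c,u_1,u_2$ all vanish. The curvature then has the law $P_2$ and is independent of the velocities.

Consider now the orthogonal-unitary crossover along the field, $\theta=0$. Equation (28) reduces to

$$
k=\rho\,\frac{v_u}{2\pi\bar x}+(1-\rho)\,\zeta .
\tag{33}
$$

The quantity $y=v_u/2\pi\bar x$ is the curvature of a parabola that is symmetric about zero field and has slope $v_u$ at $\bar x$. The actual curvature is a weighted mean of this value and a fluctuating term, and the weight is the phase rigidity. The joint density is a single integral,

$$
P(v_u,k)=\frac{\gamma(1-A)}{\sqrt{2\pi}}\int_1^\infty\!dt\;t^{5/2}e^{-\gamma(t-1)-tv_u^2/2}\,P_2(\zeta)
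\Big[(1+y^2)\Big(1-\frac{3u_1}{2t}\Big)+\frac{2u_1}t\,\frac{(\zeta-y)^2}{1+\zeta^2}\Big],
\tag{34}
$$

with $\zeta=y+t(k-y)$. As $\bar x\to0$ we have $t\sim1/\gamma$ and $k-y\to0$. The $t$ integral in Eq. (29) then gives $y$ the density $P_1$, which is the zero-flux result of Ref. [4].

With $I=\gamma\int_1^\infty e^{-\gamma(t-1)}dt/t$, Eq. (19) gives the variance along the field,

$$
\langle k^2\rangle=\frac I{2\gamma}+\frac{1-A}8\Big(5-\frac5\gamma+3I\Big).
\tag{35}
$$

It diverges as $\ln(1/\bar x)$ at small field and equals $1-1/\gamma+O(\gamma^{-2})$ at large field. The variance therefore falls below the unitary value one and returns to it from beneath.

The tails can be read off in both crossovers and for every $\theta$. By dominated convergence, $k^4P(k)$ tends, as $|k|\to\infty$, to the integral of Eq. (29) with $p(\zeta)d\zeta$ replaced by $(\ell^2h)^3(2M_0-3\,\mathrm{Re}\,\Lambda)/\pi$. The last factor is nonnegative because $p\ge0$. It is strictly positive at large $y$, where $2M_0-3\,\mathrm{Re}\,\Lambda\simeq y^2(2-3u_1/t)$ and $u_1<2/3$. Hence

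$$
P(k)\simeq\frac{\mathcal C(\bar x,\theta)}{k^4},\qquad 0<\mathcal C(\bar x,\theta)<\infty .
\tag{36}
$$

The far tail is thus neither exponential nor governed by a varying exponent.

For case O along the field, Eq. (34) gives $\mathcal C\simeq2\pi\bar x^2/5$ as $\bar x\to0$. At weak field the $|k|^{-3}$ tail of $P_1$ comes from the first term of Eq. (33), which has a Gaussian cutoff at $|k|\sim1/\bar x$. The $2\times2$ model, whose curvature is bounded by $|(H_a)_{12}|/X$, shows only such a cutoff. The small algebraic tail beyond it comes from the second term of Eq. (33).

In the symplectic-unitary crossover no integration is left, since $c=0$ and $k=\zeta$. The velocity $v_o$ is an independent standard Gaussian, and

$$
\begin{aligned}
P(v_u,k)=\frac{e^{-v_u^2/2}}{\sqrt{2\pi}}\Big\{&(1-A+Av_u^2)\,P_2(k)-3\sqrt{2\gamma}\,Au_1\cos^2\theta\;v_uk\,P_4(k)\\
&+\tfrac32A\big[u_1(v_u^2-2\gamma\cos2\theta)-2\gamma u_2\sin^4\theta\big]\big[P_4(k)-P_2(k)\big]\Big\}.
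\end{aligned}
\tag{37}
$$

The velocity density is $f_u(v)=(1-A+Av^2)e^{-v^2/2}/\sqrt{2\pi}$, with variance $1+2A$. This tends to 3 at zero field, unlike the estimate $\bar x^5$ mentioned in Ref. [6], which leaves out the linear splitting of Kramers doublets. The resulting jump of the current is the subject of Ref. [18], and we claim no novelty for this marginal. It does provide an independent check. Using $Au_1=-dA/d\gamma$, one finds that Eq. (37) at $\theta=0$ satisfies the continuity equation

$$
\partial_{\bar x}f_u(v)+2\pi\,\partial_v\!\int kP(v,k)\,dk=0,
$$

which was not used in the derivation.

Integrating Eq. (37) over the velocity leaves only the two pure laws:

$$
P(k)=w\,P_4(k)+(1-w)\,P_2(k),\qquad
w=\tfrac32A\big[u_1(1-2\gamma\cos2\theta)-2\gamma u_2\sin^4\theta\big].
\tag{38}
$$

By Eq. (7), the weights along the two axes are

$$
w_o=3\int_0^1\lambda^2e^{-\gamma(1-\lambda^2)}d\lambda,\qquad
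w_u=\tfrac32\,(1-4\pi^2\bar x^2)\int_0^1(1-\lambda^2)e^{-\gamma(1-\lambda^2)}d\lambda .
\tag{39}
$$

For the symmetry-preserving parameter, $w_o$ decreases steadily from one to zero. Along the field, $w_u$ also starts at one, but it vanishes at $\bar x=1/2\pi$. At that field the curvature has exactly the unitary distribution, although the velocity is still far from Gaussian. At every larger field $w_u$ is negative, and it returns to zero as $-3/(4\pi^2\bar x^2)$.

To summarize, we have determined the joint distribution of slope and directional curvature of an energy surface throughout both time-reversal crossovers. The curvature tail has the unitary exponent at every nonzero field, and along the field the approach to the unitary law is not monotonic in either crossover. The proof covers the Gaussian family (2) near the band center, one direction at a time. It does not address universality for other Hamiltonians, or the joint law of the three entries of the Hessian.

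---

[1] J. Zakrzewski and D. Delande, Phys. Rev. E **47**, 1650 (1993).

[2] F. von Oppen, Phys. Rev. Lett. **73**, 798 (1994); Phys. Rev. E **51**, 2647 (1995).

[3] Y. V. Fyodorov and H.-J. Sommers, Z. Phys. B **99**, 123 (1995).

[4] Y. V. Fyodorov and H.-J. Sommers, Phys. Rev. E **51**, R2719 (1995); cond-mat/9412108.

[5] A. Pandey and M. L. Mehta, Commun. Math. Phys. **87**, 449 (1983); M. L. Mehta and A. Pandey, J. Phys. A **16**, 2655 (1983).

[6] N. Taniguchi, A. Hashimoto, B. D. Simons and B. L. Altshuler, Europhys. Lett. **27**, 335 (1994); cond-mat/9404026.

[7] S. A. van Langen, P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. E **55**, R1 (1997); cond-mat/9609100.

[8] For eigenvectors in the crossover see also H.-J. Sommers and S. Iida, Phys. Rev. E **49**, R2513 (1994); V. I. Fal'ko and K. B. Efetov, Phys. Rev. B **50**, 11267 (1994).

[9] A. Kamenev and D. Braun, J. Phys. I France **4**, 1049 (1994).

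[10] P. Kunstman, K. Życzkowski and J. Zakrzewski, "Nonuniversality in level dynamics," chao-dyn/9611019.

[11] J. Zakrzewski, "Quantum chaos and level dynamics," arXiv:2302.05934.

[12] E. Brézin and S. Hikami, Commun. Math. Phys. **223**, 363 (2001).

[13] F. J. Dyson, J. Math. Phys. **3**, 140 (1962); P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).

[14] For a polynomial of degree at most $d$ in Gaussian variables, the $L^2$ norm is at most $C_d$ times the $L^1$ norm, with $C_d$ independent of the number of variables. See S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997), Chap. 5.

[15] P. Deift, T. Nanda and C. Tomei, SIAM J. Numer. Anal. **20**, 1 (1983).

[16] P. A. Mello, P. Pereyra and T. H. Seligman, Ann. Phys. (N.Y.) **161**, 254 (1985).

[17] M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

[18] V. E. Kravtsov and M. R. Zirnbauer, Phys. Rev. B **46**, 4332 (1992).
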